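# Inference via Reweighting: A Short Proof that Contrastive Representations Enable Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should the question "what happened in between?" have a Gaussian answer when it is asked of contrastive representations? Eysenbach, Myers, Salakhutdinov and Levine proved that it does, provided that the representations have a Gaussian marginal and the critic encodes a probability ratio. We give a simpler proof. The idea is to move one factor of the critic into the data distribution, which turns each transition into a dot-product softmax. Multiplying these softmaxes yields the posterior with its parameters already on display, for one waypoint or many. The proof also lets the normalizer of the probability ratio depend on the current state. This matters, because a constant normalizer forces the learned transition matrix to be zero.

## 1 Introduction

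Filling in the middle of a high-dimensional time series is hard to do directly. Eysenbach et al. [1] showed that temporal contrastive learning can reduce it to linear algebra: *conditioned on the representations of the two endpoints, the representation of an intermediate state is Gaussian, with an explicit mean and covariance.* Their formula has only four terms. Can each be read directly from the assumptions?

The proof in [1] has three stages. It first derives a transition density between representations, through a seven-step calculation with a double integral over observations. It then treats the representations as a Markov chain. This is correct but needs a further argument, since the Markov property is assumed for observations and a function of a Markov chain need not be Markov [11]. Finally, it multiplies two transition densities, expands them, and completes a matrix square.

Our main contribution is a proof that replaces these stages with one change of measure. We write a trajectory as a sequence of *independent* observations, reweighted by a function of their representations. Applying the encoder preserves both the independence and the weight, so we need no latent transition density and no latent Markov property. The weight is already in the canonical form of a Gaussian, so the answer can be read off. The complete proof of the main result (Theorem 1) is in Appendices A.1 and A.2, each of which has one two-step display.

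## 2 Related Work

**Planning with contrastive representations.** Theorems 1 and 2 are due to Eysenbach et al. [1], whose proof is the only earlier one we know. Syed et al. [2] use these formulas for preference-conditioned planning. Park et al. [3] study a dot-product critic on the sphere and obtain waypoints from a variational approximation. Our analysis concerns the exact posterior in the Gaussian model.

**Chaining probability ratios.** Zhang et al. [4] sample waypoints by reweighting observations with learned classifiers. The argument closest to ours is that of Che and Eysenbach [5, Lemma 1], who multiply two probability ratios in observation space and then average over the middle representation. They compute a ratio between the endpoints, with constant normalizers. We keep the middle variable, and its normalizer supplies one term of the answer.

**Changes of measure.** Our tools are classical. Writing a dependent process as reweighted independent noise is the discrete-time Cameron–Martin–Girsanov construction, known in filtering as the reference probability method [10]. The passage between Gaussian and softmax kernels appears, for example, in work on attention [9]. Arora et al. [7] analyze softmax normalizers for Gaussian word vectors, and Andreas et al. [8] study when such normalizers can be constant. Our contribution is to apply these ideas to the theorem of [1].

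## 3 Preliminaries

Let $p$ be the marginal distribution of observations, on any measurable space. Let $K(x,dx')$ be the distribution of a future observation $x'$ given the current observation $x$. The motivating choice in [1] is a discounted state occupancy measure, but we use only that $K$ is a Markov kernel.

**Contrastive learning.** The learner produces a measurable encoder $\psi$ with values in $\mathbb R^k$ and a matrix $A\in\mathbb R^{k\times k}$. Its critic scores a pair $(x,x')$ by $-\frac12\|A\psi(x)-\psi(x')\|^2$. A regularization parameter $c>0$ sets the scale of the representations. Throughout, we write

$$s=\frac{c}{c+1},\qquad\text{so that}\qquad \frac1s=1+\frac1c .$$

### 3.1 Key assumptions

**Assumption 1.** *If $x\sim p$, then $\psi(x)\sim\mathcal N(0,cI)$.*

**Assumption 2.** *For each $x$ there is a number $C(x)>0$ such that*

$$K(x,dx')=C(x)\,e^{-\frac12\|A\psi(x)-\psi(x')\|^2}\,p(dx').$$

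These are the assumptions of [1], except that [1] also requires $C$ to be constant. Our statements therefore contain theirs. Dependence on $x$ is the freedom left by the one-sided infoNCE objective [6], and Section 4.4 explains why it should be kept.

### 3.2 Three elementary facts

The proof uses only the following facts, which we list with their justifications.

**(F1) Reweighting commutes with encoding.** If a map $T$ has law $\rho$ under $P$ and $h\ge0$, then $T$ has law $h\cdot\rho$ under $h(T)\cdot P$. Indeed, $\int f(T)h(T)\,dP=\int fh\,d\rho$ for all measurable $f\geq 0$.

**(F2) Moment generating function.** If $z\sim\mathcal N(0,sI)$, then $\mathbb E\,e^{a^Tz}=e^{\frac s2\|a\|^2}$. Indeed, $a^Tz$ is a centered scalar Gaussian of variance $t^2=s\|a\|^2$, and the standard normal density $g$ satisfies $e^{ty}g(y)=e^{t^2/2}g(y-t)$.

**(F3) Canonical form.** A probability density proportional to $\exp(\eta^Tz-\frac12z^T\Lambda z)$, with $\Lambda$ symmetric, is that of $\mathcal N(\Lambda^{-1}\eta,\Lambda^{-1})$. Indeed, integrability forces every eigenvalue of $\Lambda$ to be positive, and the two log densities then differ by a constant.

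## 4 Reweighting Makes the Posterior Easy to Read

We first describe the change of measure (Section 4.1). We then apply it to one waypoint (Section 4.2) and to many (Section 4.3).

### 4.1 A Reference Distribution for Observations

The exponentiated critic contains the factor $e^{-\frac12\|\psi(x')\|^2}$, which does not involve the current state. We absorb it into the marginal by defining the probability distribution

$$q(dx)\;\propto\;e^{-\frac12\|\psi(x)\|^2}\,p(dx).$$

**Lemma 1.** *Under Assumptions 1 and 2, the representation of $x\sim q$ has law $\mathcal N(0,sI)$, and*

$$K(x,dx')=r\big(\psi(x),\psi(x')\big)\,q(dx'),\qquad\text{where}\quad r(u,v)=\exp\Big(v^TAu-\tfrac s2\|Au\|^2\Big).$$

Relative to $q$, a transition is thus a softmax with logits $v^TAu$ and log normalizer $\frac s2\|Au\|^2$. The proof is in Appendix A.1.

### 4.2 Inferring One Waypoint

Let $x_0\to x_w\to x_{t+}$ be a Markov chain with kernel $K$ and any initial distribution. Write $\psi_0,\psi_w,\psi_{t+}$ for the three representations.

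**Theorem 1** (cf. [1, Theorem 1]). *Under Assumptions 1 and 2, the law of $\psi_w$ given $(\psi_0,\psi_{t+})$ is $\mathcal N(\mu,\Sigma)$, where*

$$\Sigma^{-1}=\tfrac{c}{c+1}A^TA+\tfrac{c+1}{c}I,\qquad \mu=\Sigma\,(A\psi_0+A^T\psi_{t+}).$$

The proof (Appendix A.2) multiplies two copies of $r$. Each term of the formula comes from exactly one factor:

| Factor involving $\psi_w$ | Origin | Term |
|---|---|---|
| $\exp(\psi_w^TA\psi_0)$ | logit of the incoming step | $A\psi_0$ |
| $\exp(\psi_{t+}^TA\psi_w)$ | logit of the outgoing step | $A^T\psi_{t+}$ |
| $\exp(-\frac s2\lVert A\psi_w\rVert^2)$ | normalizer of the outgoing step | $\frac{c}{c+1}A^TA$ |
| $\exp(-\frac1{2s}\lVert\psi_w\rVert^2)$ | reference distribution | $\frac{c+1}{c}I$ |

**Example: prediction.** If we do not condition on the future, the two outgoing factors disappear. The remaining two give $\mathcal N(sA\psi_0,sI)$. This is the prediction lemma of [1], which here is a by-product.

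### 4.3 Inferring Many Waypoints

Now let $x_0\to x_1\to\dots\to x_{n+1}$ be a Markov chain with kernel $K$, and write $\psi_i=\psi(x_i)$.

**Theorem 2** (cf. [1, Theorem 2]). *Under Assumptions 1 and 2, the law of $\psi_{1:n}=(\psi_1,\dots,\psi_n)$ given $(\psi_0,\psi_{n+1})$ is $\mathcal N(\Lambda^{-1}\eta,\Lambda^{-1})$, where*

$$\Lambda=\begin{pmatrix}D&-A^T&&\\-A&D&\ddots&\\&\ddots&\ddots&-A^T\\&&-A&D\end{pmatrix},\qquad \eta=\begin{pmatrix}A\psi_0\\0\\\vdots\\0\end{pmatrix}+\begin{pmatrix}0\\\vdots\\0\\A^T\psi_{n+1}\end{pmatrix},$$

*and $D=\frac{c}{c+1}A^TA+\frac{c+1}{c}I$.*

The proof (Appendix A.3) is the same, with $n+1$ copies of $r$. The logits between neighboring waypoints become the off-diagonal blocks.

**Special case.** Let $A$ be orthogonal and let $c\to\infty$, so that $D\to2I$. The equations for the posterior means become $2\mu_i=A\mu_{i-1}+A^T\mu_{i+1}$, with $\mu_0=\psi_0$ and $\mu_{n+1}=\psi_{n+1}$. They say that $A^{-i}\mu_i$ is an arithmetic progression. The limiting system therefore has a unique solution, and the means converge to it:

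$$\mu_i=\Big(1-\tfrac{i}{n+1}\Big)A^i\psi_0+\tfrac{i}{n+1}\,(A^T)^{n+1-i}\psi_{n+1}.$$

For $A=I$ this is linear interpolation. The corresponding formula in [1] has $A$ and $A^T$ without the powers. It agrees with this one when $n=1$ or $A=I$, but the powers are needed in general. They also appear in the spherical formula of Park et al. [3].

### 4.4 The Normalizer Must Depend on the State

**Proposition 1.** *Suppose Assumption 1 holds. For every matrix $A$, exactly one Markov kernel satisfies Assumption 2, and its normalizer is*

$$C(x)\;\propto\;\exp\Big(\frac{\|A\psi(x)\|^2}{2(c+1)}\Big).$$

*In particular, $C$ is constant $p$-almost everywhere if and only if $A=0$.*

The proof is in Appendix A.4. With a constant $C$, the assumptions thus describe only the case $K(x,\cdot)=q$, in which successive observations are independent. Theorems 1 and 2 do not exploit this degeneracy. They show that the posterior formulas of [1] hold unchanged for every $A$ once $C$ may vary.

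## 5 A Numerical Example

The constants can be checked by hand. Take $k=c=1$, $p=\mathcal N(0,1)$, $\psi(x)=x$ and $A=\sqrt2$. The kernel in Assumption 2 is $K(x,\cdot)=\mathcal N(x/\sqrt2,\,1/2)$, which leaves $p$ invariant.

In the stationary chain, neighboring states have covariance $1/\sqrt2$ and the two endpoints have covariance $1/2$. Regressing $x_w$ on the endpoints gives each of them the coefficient $\frac{1/\sqrt2}{1+1/2}=\frac{\sqrt2}{3}$. The residual variance is $1-2\cdot\frac{\sqrt2}{3}\cdot\frac1{\sqrt2}=\frac13$.

Theorem 1 agrees: it gives $\Sigma^{-1}=\frac12\cdot2+2=3$ and $\mu=\frac{\sqrt2}{3}(x_0+x_{t+})$. Dropping the factor $C(x_w)$ from Bayes' rule would give the wrong precision, $4$.

## 6 Discussion

The original proof is elementary, but part of its algebra undoes itself. It completes a square to find the mean of each transition, expands those squares to multiply transitions, and then completes another. Working relative to $q$ keeps every factor in canonical form, where multiplying densities just adds parameters, and the only integral left is the scalar one in (F2). Because we encode the whole trajectory at once, the Markov property is used only for observations, where it was assumed.

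**Limitations.** Like [1], we take both assumptions to hold exactly, and we do not show that training achieves them. Proposition 1 shows that, for a Gaussian marginal and $A\neq0$, this critic cannot equal the log probability ratio up to a global constant. What the symmetrized objective of [1] learns within this class of critics is a separate question.

## A Proofs

Below, $\nu$ is the law of $x_0$ and $\nu_\psi$ is the law of $\psi_0$. As usual, conditional laws are determined for almost every value of the endpoints.

### A.1 Proof of Lemma 1: Transitions Are Softmaxes

*Proof.* By Assumption 1 and (F1), the density of $\psi$ under $q$ is proportional to $e^{-\frac12\|z\|^2}e^{-\frac1{2c}\|z\|^2}=e^{-\frac1{2s}\|z\|^2}$. This is the first claim. For the second, fix $x$ and put $a=A\psi(x)$. Then

$$K(x,dx')\overset{(a)}{=}\frac{e^{a^T\psi(x')}\,q(dx')}{\mathbb E_q\,e^{a^T\psi}}\overset{(b)}{=}e^{a^T\psi(x')-\frac s2\|a\|^2}\,q(dx').$$

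Step *(a)* holds because both sides are probability measures in $x'$ proportional to $e^{a^T\psi(x')-\frac12\|\psi(x')\|^2}p(dx')$: the left by Assumption 2, the right by the definition of $q$. Step *(b)* is (F2). ∎

### A.2 Proof of Theorem 1: One Waypoint

*Proof.* By Lemma 1, the law of $(x_0,x_w,x_{t+})$ is $\nu\otimes q\otimes q$ reweighted by $r(\psi_0,\psi_w)\,r(\psi_w,\psi_{t+})$. By (F1), the law of $(\psi_0,\psi_w,\psi_{t+})$ is $\nu_\psi\otimes\mathcal N(0,sI)\otimes\mathcal N(0,sI)$ with the same weight. Hence

$$\begin{aligned}
p(\psi_w\mid\psi_0,\psi_{t+})&\overset{(a)}{\propto}e^{-\frac1{2s}\|\psi_w\|^2}\,r(\psi_0,\psi_w)\,r(\psi_w,\psi_{t+})\\
&\overset{(b)}{\propto}\exp\Big(\psi_w^T\big(A\psi_0+A^T\psi_{t+}\big)-\tfrac12\psi_w^T\big(sA^TA+\tfrac1sI\big)\psi_w\Big).
\end{aligned}$$

Step *(a)* fixes the endpoints in the joint density. Step *(b)* inserts the definition of $r$ and drops the factor $e^{-\frac s2\|A\psi_0\|^2}$. By (F3), this is the stated Gaussian. ∎

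### A.3 Proof of Theorem 2: Many Waypoints

*Proof.* As above, Lemma 1 and (F1) show that the law of $(\psi_0,\dots,\psi_{n+1})$ is $\nu_\psi\otimes\mathcal N(0,sI)^{\otimes(n+1)}$ reweighted by $\prod_{i=0}^n r(\psi_i,\psi_{i+1})$. Fixing the endpoints gives

$$p(\psi_{1:n}\mid\psi_0,\psi_{n+1})\propto\exp\Big(\sum_{i=0}^{n}\psi_{i+1}^TA\psi_i-\tfrac12\sum_{i=1}^n\psi_i^TD\psi_i\Big).$$

In the first sum, the terms $i=0$ and $i=n$ add up to $\eta^T\psi_{1:n}$. The rest of the exponent is $-\frac12\psi_{1:n}^T\Lambda\psi_{1:n}$. Now apply (F3). ∎

### A.4 Proof of Proposition 1: The Normalizer

*Proof.* Let $Z=\mathbb E_p\,e^{-\frac12\|\psi\|^2}\in(0,1]$ and $a=A\psi(x)$. By (F2), the right side of Assumption 2 has total mass

$$C(x)\,Z\,e^{-\frac12\|a\|^2}\,\mathbb E_q\,e^{a^T\psi}=C(x)\,Z\,e^{-\frac{1-s}{2}\|a\|^2}.$$

Since $1-s=\frac1{c+1}$, it defines a Markov kernel exactly when $C(x)=Z^{-1}e^{\|a\|^2/(2(c+1))}$. If $A=0$, this is constant. If $A\ne0$, Assumption 1 implies that $\|A\psi(x)\|$ exceeds every bound with positive probability under $p$, so $C$ is not almost everywhere constant. ∎
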